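# Learn Where You Are from What You Cannot Do: Elimination Signals in Partially Observable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An elimination signal tells a Reinforcement Learning (RL) agent that the action it just tried was invalid. We show that this single bit can also overcome partial observability. Suppose that at most $n$ states share a description, that such states have different sets of valid actions, and that invalid actions leave the state unchanged. Suppose also that the signal has known, state-independent means on valid and invalid actions, which differ by $\Delta$. Given resets and a finite class containing the true model, a near-optimal history-dependent policy can be learned in $n^{O(\log\log n+\log(1/\Delta))}\cdot\mathrm{poly}$ episodes. The polynomial involves the horizon, the number of actions, the inverse accuracy, the coverability of the descriptions and the logarithm of the class size. No rank or conditioning assumption is placed on the observations. We prove that the exponent $\log(1/\Delta)$ is necessary. Learning becomes exponentially hard if the signal is removed, if invalid actions can move the state, or if the signal's error rate depends on the hidden state. The guarantee is statistical, and the algorithm is not computationally efficient.

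## 1 Introduction

Text-based games pose two difficulties at once. Most commands make no sense in any given situation, and the text on the screen does not determine the situation. Zahavy et al. (2018) addressed the first by learning from the parser's complaints. Their agent predicts a binary *elimination signal* and discards the actions that it expects to be rejected. They point out that these games are partially observable, but their convergence guarantee assumes an observed state, and their agent handles ambiguity by stacking four observations.

The second difficulty is the more severe one. Invalid actions slow a tabular learner by a polynomial factor. Hidden states can force a number of episodes that is exponential in the horizon (Krishnamurthy et al., 2016).

We show that the first difficulty supplies a remedy for the second. A room may look the same whether or not the player carries a key, but "drop key" is accepted in only one of the two cases. The set of valid actions is therefore a fingerprint of the hidden state. The agent cannot simply read this fingerprint. It can try commands while they are rejected, but the first accepted command may change the state irreversibly. It also does not know which fingerprints exist or how to reach them.

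Our main result is that **distinct fingerprints suffice for learning**, provided that rejected commands do nothing and the signal has known, state-independent error rates. We assume resets and a realizable model class, and we write $n$ for the largest number of states that look alike.

- **Upper bound (Theorem 1).** The hidden state costs a factor $n^{O(\log\log n+\log(1/\Delta))}$. The bound is polynomial in the remaining parameters. It depends on the number of descriptions only through their coverability and the logarithm of the class size.
- **Lower bounds (Theorem 2).** The exponent has the right order when $\Delta\le 1/\log n$. The assumptions on rejected commands and on the signal cannot be dropped.

For an exact signal the bound is almost polynomial, and it is polynomial when each state has logarithmically many valid actions. We do not remove the $\log\log n$ in general. We show that doing so would give a polynomial bound on the Möbius function of finite lattices, which to our knowledge is an open problem.

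## 2 Related Work

**Action elimination and masking:** Even-Dar et al. (2003) eliminate actions using confidence intervals on values, and Zahavy et al. (2018) use an external signal. Reboul et al. (2026) give regret bounds for learning a linear mask from exact scores. Chen and Zhang (2026) treat episodic RL with changing admissible sets. Both work with observed states. Zabounidis et al. (2026) train a network to predict validity in order to improve its representation.

**Text-based games:** Agents are often handed the list of valid actions (Hausknecht et al., 2020), and they remain competitive when much of the text is removed (Yao et al., 2021). Our agent is never given this list. Distinguishing states by the actions they refuse goes back to refusal testing in concurrency theory (Phillips, 1987).

**Learning in partially observable MDPs (POMDPs):** *Revealing* POMDPs assume that the matrix taking hidden states to the next $m$ observations is well conditioned (Jin et al., 2020; Liu et al., 2022). With $K$ actions, their sample complexity depends on the condition number and on $K^{\Theta(m)}$, and both dependences are necessary in general (Chen et al., 2023). Our models can require $m\ge\lfloor\log_2 n\rfloor$, so these results give $K^{\Omega(\log n)}$ at best. Other approaches strengthen the feedback. Lee et al. (2023) reveal the hidden states after each episode. Guo et al. (2023), the closest work in spirit, need only distinct emission laws, but they receive many independent observations from each visited state. We use ordinary trajectories.

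**Recovering sparse distributions:** Our probes measure probabilities of intersections. For a known family of $n$ points in $\{0,1\}^K$, Goaoc et al. (2015) construct inclusion–exclusion formulas with $n^{O(\log^2K)}$ terms. The partial identifiers of Wigderson and Yehudayoff (2012) give $n^{O(\log n)}$. In noisy population recovery, Lovett and Zhang (2015) obtain $n^{O(\log\log n)}$ and De et al. (2016) obtain a polynomial bound. There each sample is a noisy copy of the whole vector, which is unavailable here. We also need to handle an uncertain support that may miss the truth entirely. Our proof uses a prefix search as in Dvir et al. (2012) and a heavy/light rule in the style of Kleitman and Winston (1982).

**Exploration:** We combine square-root likelihood weights (Zhang, 2006), the conversion of online predictions into confidence sets (Abbasi-Yadkori et al., 2012), optimism over POMDP models (Liu et al., 2022) and coverability (Xie et al., 2023).

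## 3 Action Elimination with Hidden States

There are $K$ actions. A state is a pair $s=(x,y)$. The *description* $x$ is observed. The *mask* $y\in\{0,1\}^K$ is hidden, and $y_a=1$ means that action $a$ is invalid. Writing states as such pairs expresses our main assumption: two states with the same description have different valid actions.

A model $M$ specifies the set $Y^M(x)$ of masks that occur with each description $x$. For each state and action, it specifies a joint law of the next state and an observation $o$. The observation contains the next description and a reward in $[0,1]$. All spaces are finite, with arbitrary sizes. After each action the agent also receives a signal $e\in\{0,1\}$.

**Definition 1.** A model is *$n$-aliased with gap $\Delta$* if:

1. $|Y^M(x)|\le n$ for every $x$.
2. An invalid action leaves the state unchanged.
3. Given the state and action, $e$ is drawn independently of the past and of the transition. Its mean is $u$ for an invalid action and $\ell$ for a valid one. The constants $u,\ell$ are known, and $\Delta=u-\ell>0$.

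We take $n\ge4$ in upper bounds. A policy may depend on the whole history, and $V^M(\pi)$ is its expected reward over $H$ steps. The learner may restart at any time, and a training episode may continue beyond step $H$. The learner is given a finite class $\mathcal M$ containing the true model $M^*$. All models share the initial distribution; an unknown one is covered by adding a dummy first step.

**Definition 2.** The *coverability* of the descriptions is
$$\max_{h<H}\ \sum_x\ \sup_\pi\ \Pr\nolimits^{M^*,\pi}(x_h=x).$$
We write $C$ for a known upper bound on it.

Coverability is at most the number of descriptions. It is also at most $d$ if the matrix of next-description laws has rank $d$. Indeed, every row is then a combination of $d$ fixed rows with coefficients in $[-1,1]$. Thus $C$ can be small even when the agent never sees the same text twice.

### 3.1 What a probe measures

For a set $B$ of actions, let $y_B=\prod_{a\in B}y_a$. To *probe* $B$, the agent plays its actions in a fixed order, receives $e_1,\dots,e_{|B|}$, and computes $Z=\prod_j(e_j-\ell)/\Delta$. Then
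$$\mathbb E[Z\mid \text{the probe starts in }(x,y)]=y_B,\qquad |Z|\le\Delta^{-|B|}.\tag{1}$$
To see this, condition on the sequence of states. The factors are independent, and the mean of each is the indicator that its action is invalid when played. If $y_B=1$, the state never moves and all means equal one. Otherwise, the first valid action is played in the original state and has mean zero.

Probes cannot be chosen in advance. Hide a set $I$ of $m=\lfloor\log_2n\rfloor$ actions, and consider masks that vanish outside $I$. The uniform distributions on even and on odd masks give the same mean to $y_B$ for every $B\ne I$. For some $I$, a fixed random probe is therefore informative with probability at most $1/\binom Km$.

### 3.2 Choosing probes under uncertainty

The next result shows that the learner's current hypotheses determine a good random probe, even if all of them are wrong. For a measure $\mu$ on masks, write $\mu(f)=\sum_y\mu(y)f(y)$. Set
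$$L=1+\lceil\log_2\log_2(2n)\rceil,\qquad D=\lfloor6\log_2(2n)\rfloor,\qquad\kappa=18K^2(2n)^{7L}.$$

**Proposition 1.** *Let $Y$ be a random subset of $\{0,1\}^K$ with $|Y|\le n$. There is a distribution $q$ on sets of at most $D$ actions, depending only on the law of $Y$, with the following property. For every random nonnegative measure $\mu$ supported on $Y$, and every fixed nonnegative measure $\mu^*$,*
$$\mathbb E\|\mu-\mu^*\|_1\le\kappa\ \mathbb E_{B\sim q}\,\mathbb E\,\big|\mu(y_B)-\mu^*(y_B)\big|.\tag{2}$$
*If every mask in $Y$ has at most $k$ zeros, one may instead take $D=K$ and $\kappa=12\cdot2^knK$.*

The proof is in Appendix A. Nonnegativity is what defeats the example above. A distribution that puts mass on a hidden set of coordinates already shows this in its low-order marginals.

### 3.3 Concurrent learning

The agent needs a model to choose probes, and probes to learn the model. It needs both to reach new states. The following theorem shows that the three tasks can be solved together (see Appendix B for the proof).

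**Theorem 1.** *Let every model in $\mathcal M$ be $n$-aliased with gap $\Delta$, and let $M^*\in\mathcal M$ have coverability at most $C$. Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 1 returns a policy $\hat\pi$ with $V^{M^*}(\hat\pi)\ge\max_\pi V^{M^*}(\pi)-\varepsilon$ after*
$$\widetilde O\!\left(\Gamma\cdot\frac{H^5K^5C^2\ln(|\mathcal M|/\delta)}{\varepsilon^2}\right)$$
*episodes of at most $H+6\log_2(2n)$ steps, where*
$$\Gamma=(2n)^{14L+2+12\log_2(1/\Delta)}=n^{O(\log\log n+\log(1/\Delta))}.$$
*If $\Delta=1$ and every state of every model has at most $k$ valid actions, the same holds with $\Gamma=4^kn^4$ and episodes of at most $H+K$ steps.*

Here $\widetilde O$ hides a constant and one logarithm of its argument. In the tabular case, no model class needs to be supplied.

**Corollary 1.** *For an unknown $n$-aliased model with gap $\Delta$, at most $S$ states and an observation alphabet $\mathcal O$, an $\varepsilon$-optimal policy can be learned with probability $1-\delta$ in*
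$$n^{O(\log\log n+\log(1/\Delta))}\cdot\mathrm{poly}\big(S,|\mathcal O|,K,H,1/\varepsilon,\log(1/\delta)\big)$$
*steps.*

## 4 Method

Each training episode consists of a *roll-in*, which follows a policy for a prescribed number of steps, and then a probe. Let $\tau$ be a history produced by the roll-in of episode $i$. Let $\Pr_i^M(\tau)$ be its probability under $M$, and let $b^M_\tau$ be the conditional law of the current mask. We represent the prediction of $M$ by
$$g^M_i=(g^M_{i,\tau})_\tau,\qquad g^M_{i,\tau}=\sqrt{\Pr\nolimits^M_i(\tau)}\ b^M_\tau,$$
with $g^M_{i,\tau}=0$ for impossible histories. Predictions are compared in the norm
$$\|g\|=\Big(\sum_\tau\|g_\tau\|_1^2\Big)^{1/2}.$$

The algorithm maintains two objects. A distribution $\nu$ over models selects the probes. A set $\mathcal V$ of admissible models selects the policies. A model remains admissible while its predictions about the *hidden* masks stay close to the past predictions of $\nu$. This is stronger than fitting the observed data, since a wrong model may agree with every probe tried so far.

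> **Algorithm 1: Optimistic learning with elimination probes**
>
> **Input:** $\mathcal M$, a number of rounds $T$, and $\beta=18\kappa^2\Delta^{-2D}\ln(|\mathcal M|/\delta)$.
>
> Initialize $\nu$ to be uniform on $\mathcal M$. For $t=1,\dots,T$:
>
> 1. Set $\mathcal V_t=\{M:\sum_{\text{past episodes }i}\|g^M_i-\bar g_i\|^2\le\beta\}$. Stop if it is empty.
> 2. Choose $(M_t,\pi_t)$ maximizing $V^M(\pi)$ over $M\in\mathcal V_t$ and all $\pi$.
> 3. For $h=0,\dots,H-1$, call **Probe** with two roll-ins. The *short* one follows $\pi_t$ for $h$ steps. The *long* one does the same and then takes one uniformly random action.
>
> **Output:** the policy that draws $t$ uniformly and follows $\pi_t$.
>
> **Probe** (episode $i$):
>
> 1. Record $\bar g_i=\mathbb E_{M\sim\nu}\,g^M_i$.
> 2. Execute the roll-in, and let $x$ be the last description.
> 3. Draw $B$ from the distribution of Proposition 1 for $Y=Y^M(x)$ with $M\sim\nu$. Probe $B$.
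> 4. Let $\xi_i$ be the full record of the episode. Update $\nu(M)\propto\nu(M)\sqrt{\Pr^M_i(\xi_i)}$.

The algorithm enumerates models and plans exactly in POMDPs. We make no claim about its running time.

## 5 Lower Bound Results

We examine the assumptions on four families of domains. Each is a combination lock with $H$ rooms, and they differ in what the agent can find out inside a room.

| Domain | Assumptions | $n$ | $K$ | $\theta$ |
|---|---|---|---|---|
| (a) Noisy parser | Definition 1, with any $\ell\le u$ (so $\Delta=0$ is allowed) and any $m\ge1$ | $3^m$ | $2m+2$ | $\Delta^m$ |
| (b) Harmful mistakes | Exact signal, but invalid actions may change the state | $4$ | $4$ | $0$ |
| (c) Uneven parser | Items 1 and 2 hold. The mean signal is $1$ on invalid pairs, and $0$ or $2/3$ on valid pairs | $4$ | $4$ | $0$ |
| (d) Lattice | Definition 1 with $\Delta=1$, built from any $n$-element lattice, $n\ge2$, whose Möbius number has absolute value $w>0$ | $n$ | $n+2$ | $1/w$ |

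**Theorem 2.** *For each row and each $H\ge1$, there is a class of $2^H$ models with coverability at most $H+2$ and the following property. Suppose a learner takes at most $N$ steps and, in every model of the class, returns a $1/2$-optimal policy with probability at least $1/2$. Then*
$$N+H\ge\frac1{4(\theta+2^{-H})}.$$

The proof is in Appendix C.

**The noisy parser:** For $\Delta=0$ the signal is useless, and learning is exponentially hard with three states per description. For $0<\Delta<1$, take $H=\lceil m\log_2(1/\Delta)\rceil$. Then $N+H\ge n^{\log_3(1/\Delta)}/8$, while $H$, $K$, $C$ and $\log|\mathcal M|$ are all $O(\log n\cdot\log(2/\Delta))$. Hence the optimal exponent of $n$ is $\Theta(\log(1/\Delta))$ when $\Delta\le1/\log_2 n$.

**Harmful mistakes:** An exact signal and distinct masks do not suffice by themselves. The agent must be able to try several commands in the same state.

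**The uneven parser:** Zahavy et al. (2018) allow the mean signal to vary within $[0,\ell]$ on valid pairs and within $[u,1]$ on invalid pairs. Row (c) satisfies this with $\ell=2/3$ and $u=1$. Their condition is enough to eliminate actions in an observed state, but it is not enough to learn with hidden states.

**The lattice:** Take $H=1+\lceil\log_2w\rceil$. A fully polynomial version of Theorem 1 for $\Delta=1$ would give $w\le\mathrm{poly}(n,\log w)$, and so $w\le\mathrm{poly}(n)$ for every finite lattice. This extremal problem was studied by Ziegler (1991), and we know of no polynomial bound for it.

## 6 Summary

Elimination signals were introduced to shrink the action space. We showed that they can also make partially observable problems learnable. This holds when look-alike states have different valid actions, invalid actions do nothing, and the error rates are known constants. The cost of the hidden state is almost polynomial in the number of look-alike states for a fixed gap, and its exponent is optimal in order for a weak signal. Two questions remain: whether the $\log\log n$ can be removed, and which subclasses admit a computationally efficient algorithm.

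## Appendix A: Proof of Proposition 1

We identify sets of masks with their indicator functions. Define
$$\lambda(A)=\mathbb E|Y\cap A|,\qquad\operatorname{err}(f)=\mathbb E|\mu(f)-\mu^*(f)|.$$
The measure $\lambda$ has total mass at most $n$, and $\operatorname{err}$ is a seminorm. Every construction below depends only on $\lambda$.

**Step 1: rare sets.** Call $A$ *rare* if $\lambda(A)\le1/2$. For such a set, $\mu(A)=0$ with probability at least $1/2$. Therefore
$$\mathbb E\min\{\mu(A),\mu^*(A)\}\le\tfrac12\mu^*(A)\le\operatorname{err}(A).$$
Since $a+b=|a-b|+2\min\{a,b\}$, nonnegativity gives
$$\sum_{y\in A}\operatorname{err}(\{y\})\le\mathbb E\mu(A)+\mu^*(A)\le3\operatorname{err}(A).\tag{3}$$
In particular, $\operatorname{err}(A')\le3\operatorname{err}(A)$ for every $A'\subseteq A$.

**Step 2: reduction to subcubes.** Split the cube on coordinates $1,2,\dots,K$ in order. Stop at a subcube when it is rare or is a single point. Fewer than $2n$ subcubes are split at each depth, so there are at most $2nK$ leaves. By (3),
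$$\mathbb E\|\mu-\mu^*\|_1\le3\sum_{\text{leaves }A}\operatorname{err}(A).\tag{4}$$
Each leaf is a product of at most $K$ *literals*, that is, functions $y_a$ or $1-y_a$.

Suppose every mask in $Y$ has at most $k$ zeros. The parent of a leaf has positive $\lambda$-mass, so the leaf has at most $k+1$ factors of the form $1-y_a$. It therefore expands into at most $2^{k+1}$ signed monomials $y_B$. The right side of (4) is then at most a nonnegative combination of the numbers $\operatorname{err}(y_B)$, with total weight at most $12\cdot2^knK$. Normalizing the weights proves the last sentence of the proposition.

**Step 3: shortening a product.** For a set $I$ of literals on distinct coordinates, write
$$[I]=\prod_{z\in I}z,\qquad[\bar I]=\prod_{z\in I}(1-z).$$
Fix $Q\ge2$ and put $\Lambda=\ln(2n)$. We build a tree whose nodes are triples $(J,P,U)$ of disjoint subsets of $I$. Such a node represents the function $(-1)^{|J|}[\bar J][P][U]$ and has *mass* $\lambda([\bar J][P])$. The root is $(\emptyset,\emptyset,I)$.

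A node is terminal if $U=\emptyset$ or its mass is at most $1/2$. Otherwise, take the first $z\in U$.

- If $\lambda([\bar J][P](1-z))$ exceeds $1/Q$ times the mass, create the single child $(J,P\cup\{z\},U\setminus\{z\})$. It represents the same function, and its mass is at most $1-1/Q$ times the parent's.
- Otherwise, write $z=1-(1-z)$ and create the children $(J,P,U\setminus\{z\})$ and $(J\cup\{z\},P,U\setminus\{z\})$. Their functions sum to the parent's. The first has the parent's mass, and the second has at most $1/Q$ times that mass.

Mass starts at most $n$, never increases along a path, and exceeds $1/2$ at every nonterminal node. Hence every terminal node satisfies
$$|J|<1+\Lambda/\ln Q,\qquad|P|<1+Q\Lambda.\tag{5}$$
Different terminal nodes have different sets $J$, because their paths separate at a literal that enters $J$ on only one of them.

Let $f$ be any product of literals on other coordinates. Then
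$$f[I]=\sum_{\text{terminal nodes}}(-1)^{|J|}f[\bar J][P][U].$$
At a terminal node, either $U$ is empty or $f[\bar J][P][U]$ is a subset of the rare set $f[\bar J][P]$. Step 1 gives
$$\operatorname{err}(f[I])\le3\sum_{\text{terminal nodes}}\operatorname{err}\big(f[\bar J][P]\big).\tag{6}$$

**Step 4: iteration.** Put $Q_j=2^{2^j}$. Starting from each leaf in (4) with $f=1$, apply (6) with $Q=Q_{L-1},Q_{L-2},\dots,Q_0$ in turn. After each application, replace $f$ by $f[\bar J]$ and $I$ by $P$.

In the first application $Q\ge2n$, so $|J|\le1$ and there are at most $K+1\le2K$ terms.

In every later application $Q<2n$. The previous application used $Q^2$, so (5) gives $|I|\le1+Q^2\Lambda\le2Q^2\Lambda$. With $d=\Lambda/\ln Q>1$, we also have $|J|\le2d$. The standard bound on sums of binomial coefficients shows that the number of terms is at most
$$\Big(\frac{e\cdot2Q^2\Lambda}{2d}\Big)^{2d}=(eQ^2\ln Q)^{2d}\le Q^{6d}=(2n)^6,$$
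where $e$ is Euler's number and we used $e\ln Q\le Q$.

By (5), the number of literals in a final product is at most
$$\sum_{j<L}\big(1+2^{-j}\log_2(2n)\big)+1+2\Lambda\le L+1+(2+2\ln2)\log_2(2n)\le6\log_2(2n).$$
Each final product is thus a signed sum of at most $(2n)^6$ monomials $y_B$ with $|B|\le D$. Altogether,
$$\mathbb E\|\mu-\mu^*\|_1\le\sum_{|B|\le D}c_B\operatorname{err}(y_B),$$
where $c_B\ge0$ and
$$\sum_Bc_B\le(3\cdot2nK)\,(3\cdot2K)\,\big(3(2n)^6\big)^{L-1}(2n)^6\le18K^2(2n)^{7L}.$$
Taking $q(B)$ proportional to $c_B$ proves (2). ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

A superscript $*$ refers to $M^*$. We use the following lemma twice.

**Lemma 1.** *For a family of vectors $G=(G_w)_w$, let $\|G\|=(\sum_w\|G_w\|_1^2)^{1/2}$. Define $\Phi(G)_w=\|G_w\|_1G_w/\|G\|$ and $\Phi(0)=0$. Then*
$$\sum_w\|\Phi(G)_w-\Phi(G')_w\|_1\le3\|G-G'\|.$$

*Proof.* The claim is immediate if either family is zero, so assume $\|G\|\ge\|G'\|>0$. We have
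$$\big\|\,\|G_w\|_1G_w-\|G'_w\|_1G'_w\big\|_1\le\big(\|G_w\|_1+\|G'_w\|_1\big)\|G_w-G'_w\|_1.$$
By Cauchy–Schwarz, the sum over $w$ divided by $\|G\|$ is at most $2\|G-G'\|$. Changing the denominator of the second family to $\|G'\|$ costs $\|G'\|^2(1/\|G'\|-1/\|G\|)\le\|G-G'\|$. ∎

**Step 1: $\nu$ predicts the observable data.** Let $\nu_i$ be the distribution used in episode $i$. Define
$$\eta_i=\mathbb E_{M\sim\nu_i}\sum_\xi\Big(\sqrt{\Pr\nolimits^M_i(\xi)}-\sqrt{\Pr\nolimits^*_i(\xi)}\Big)^2,\qquad X_i=\mathbb E_{M\sim\nu_i}\sqrt{\frac{\Pr^M_i(\xi_i)}{\Pr^*_i(\xi_i)}}.$$
Given the past, $X_i$ has mean $1-\eta_i/2$. Hence $\prod_iX_i\exp(\eta_i/2)$ has expectation at most one.

By the update rule, $\prod_iX_i$ telescopes to the average over $M\in\mathcal M$ of $\prod_i\sqrt{\Pr^M_i(\xi_i)/\Pr^*_i(\xi_i)}$. The term of $M^*$ shows that this is at least $1/|\mathcal M|$. By Markov's inequality, with probability at least $1-\delta$,
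$$\sum_i\eta_i\le2\ln(|\mathcal M|/\delta).\tag{7}$$
We work on this event from now on.

**Step 2: $\nu$ predicts the hidden masks.** Fix $i$, $\tau$ and $B$, and let $\omega$ range over the outcomes of the probe. Consider the family of scalars
$$G^M_\omega=\sqrt{\Pr\nolimits^M_i(\tau)\Pr\nolimits^M(\omega\mid\tau,B)}.$$
By (1), $g^M_{i,\tau}(y_B)=\sum_\omega Z(\omega)\Phi(G^M)_\omega$. Lemma 1 gives
$$|g^M_{i,\tau}(y_B)-g^*_{i,\tau}(y_B)|\le3\Delta^{-D}\|G^M-G^*\|.$$

If $\tau$ ends with description $x$, then $g^M_{i,\tau}$ is a nonnegative measure supported on $Y^M(x)$. Proposition 1 and Jensen's inequality therefore give
$$\|\bar g_{i,\tau}-g^*_{i,\tau}\|_1^2\le9\kappa^2\Delta^{-2D}\,\mathbb E_{B\sim q}\,\mathbb E_{M\sim\nu_i}\|G^M-G^*\|^2.$$
The algorithm draws $B$ from this same $q$, whichever model is true. Summing over $\tau$ thus yields $\|\bar g_i-g^*_i\|^2\le9\kappa^2\Delta^{-2D}\eta_i$.

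By (7), $M^*\in\mathcal V_t$ for every $t$. Since $M_t\in\mathcal V_t$ as well, the triangle inequality gives
$$\sum_{\text{episodes }i\text{ before round }t}\|g^{M_t}_i-g^*_i\|^2\le4\beta.\tag{8}$$

**Step 3: admissible models have small past transition errors.** Write $w=(o,e)$. Let $\mathsf P^M_{x,a}$ be the stochastic matrix taking a mask at description $x$ to the joint law of $w$ and the next mask under action $a$. For masks outside $Y^M(x)$, define it to be any probability distribution. This does not change the process generated by $M$.

For $b\in\mathbb R^{Y^*(x)}$, define the seminorm
$$F_{t,x}(b)=\max_a\big\|(\mathsf P^{M_t}_{x,a}-\mathsf P^*_{x,a})b\big\|_1\le2\|b\|_1.$$

Let $i$ and $i'$ be the short and long episodes for step $h$ of a round $j<t$. For a history $\tau$ of length $h$ ending in $x$, and an action $a$, put $G^M_w=\sqrt K\,g^M_{i',\tau aw}$. Then $\|G^M\|=\sqrt{\Pr^M_i(\tau)}$, and Bayes' rule gives $\Phi(G^M)=\mathsf P^M_{x,a}\,g^M_{i,\tau}$. Stochastic matrices contract $\ell_1$, so Lemma 1 gives
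$$\big\|(\mathsf P^M_{x,a}-\mathsf P^*_{x,a})g^*_{i,\tau}\big\|_1\le\|g^M_{i,\tau}-g^*_{i,\tau}\|_1+3\|G^M-G^*\|.$$
Take $M=M_t$, square, maximize over $a$ and sum over $\tau$. With expectations taken in the true model,
$$\mathbb E^{\pi_j}F_{t,x_h}(b^*_{\tau_h})^2\le2\|g^{M_t}_i-g^*_i\|^2+18K\|g^{M_t}_{i'}-g^*_{i'}\|^2.$$
By (8), for each $h$,
$$\sum_{j<t}\mathbb E^{\pi_j}F_{t,x_h}(b^*_{\tau_h})^2\le72K\beta.\tag{9}$$

**Step 4: transition errors control the value.** Under $\pi_t$, compare the joint laws of the history and the current mask in $M_t$ and in $M^*$. They agree initially. Since the transition of $M_t$ contracts $\ell_1$, step $h$ increases their $\ell_1$ distance by at most $\mathbb E^{\pi_t}F_{t,x_h}(b^*_{\tau_h})$. Returns lie in $[0,H]$, so optimism gives
$$\max_\pi V^{M^*}(\pi)-V^{M^*}(\pi_t)\le V^{M_t}(\pi_t)-V^{M^*}(\pi_t)\le H\sum_{h<H}\mathbb E^{\pi_t}F_{t,x_h}(b^*_{\tau_h}).\tag{10}$$

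**Step 5: from past errors to current errors.** Fix $h$, and let $c_x=\sup_\pi\Pr^{*,\pi}(x_h=x)$, so that $\sum_xc_x\le C$. Ignore descriptions with $c_x=0$. Define the following matrices, of dimension at most $n$:
$$\Sigma_{t,x}=\mathbb E^{\pi_t}\big[\mathbf 1\{x_h=x\}\,b^*_{\tau_h}b^{*\top}_{\tau_h}\big],\qquad W_{t,x}=c_xI+\sum_{j<t}\Sigma_{j,x}.$$
Since $\operatorname{tr}\Sigma_{t,x}\le c_x$, the number $\gamma_{t,x}=\operatorname{tr}(W_{t,x}^{-1}\Sigma_{t,x})$ lies in $[0,1]$. Also, $\det W_{t+1,x}\ge(1+\gamma_{t,x})\det W_{t,x}$ and $W_{T+1,x}\preceq(1+T)c_xI$. Using $\gamma\le2\ln(1+\gamma)$ on $[0,1]$, we get
$$\sum_{t\le T}\gamma_{t,x}\le2n\ln(1+T).\tag{11}$$

John's theorem states that a norm in dimension at most $n$ is within a factor $\sqrt n$ of a Euclidean norm. Applying it modulo the kernel of $F_{t,x}$ gives a positive semidefinite matrix $A_{t,x}$ with
$$b^\top A_{t,x}b\le F_{t,x}(b)^2\le n\,b^\top A_{t,x}b.$$
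In particular, $\operatorname{tr}A_{t,x}\le4n$. By (9),
$$\sum_x\operatorname{tr}(A_{t,x}W_{t,x})\le R:=4nC+72K\beta.$$
The trace of a product of two positive semidefinite matrices is at most the product of their traces. After conjugating by $W_{t,x}^{1/2}$, this gives $\operatorname{tr}(A_{t,x}\Sigma_{t,x})\le\gamma_{t,x}\operatorname{tr}(A_{t,x}W_{t,x})$. Two applications of Cauchy–Schwarz now give
$$\mathbb E^{\pi_t}F_{t,x_h}(b^*_{\tau_h})\le\sum_x\sqrt{c_x\,n\operatorname{tr}(A_{t,x}\Sigma_{t,x})}\le\Big(nR\sum_xc_x\gamma_{t,x}\Big)^{1/2}.$$
Average over $t$, and use (11) and (10):
$$\max_\pi V^{M^*}(\pi)-V^{M^*}(\hat\pi)\le H^2n\sqrt{\frac{2RC\ln(1+T)}T}.$$

Thus $T=\widetilde O(H^4n^2RC/\varepsilon^2)$ rounds suffice, and each round has $2H$ episodes. Substituting $\beta$, with either choice of $(\kappa,D)$ from Proposition 1, gives
$$n^2RC=O\big(\Gamma K^5C^2\ln(|\mathcal M|/\delta)\big)$$
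for the corresponding $\Gamma$. This proves Theorem 1. ∎

**Proof of Corollary 1.** Add the dummy first step, and adjust $S$, $\mathcal O$ and $H$ accordingly. Let $\mathcal M$ consist of all $n$-aliased models with at most $S$ states whose transition probabilities are multiples of $1/r$. Then $\ln|\mathcal M|\le\mathrm{poly}(S,|\mathcal O|,K)\ln(r+1)$, and every member has coverability at most $S$.

Round each transition law of the true model without enlarging its support. This preserves Definition 1. It gives a model $M^\circ\in\mathcal M$ whose transition laws are within total variation $S|\mathcal O|/r$ of the true ones.

Run Algorithm 1 with accuracy $\varepsilon/2$ and confidence $\delta/2$. Its number of steps $N$ is polylogarithmic in $r$. We can therefore choose $r$ polynomial in $\Gamma,S,|\mathcal O|,K,H,1/\varepsilon,1/\delta$ so that
$$NS|\mathcal O|/r\le\delta/2,\qquad H^2S|\mathcal O|/r\le\varepsilon/4.$$
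The runs in the true model and in $M^\circ$ can be coupled to agree with probability $1-\delta/2$. The value of every policy differs between the two models by at most $\varepsilon/4$. Theorem 1, applied to $M^\circ$, completes the proof. ∎

## Appendix C: Proof of Theorem 2

**The lock.** There are $H$ rooms, and the description is the room number. There are also two absorbing states, *dead* and *exit*, with their own descriptions and all actions valid. Two *key* actions are valid everywhere and have the same signal law in every state. The remaining actions are *probe* actions.

Each room is a copy of a gadget with two disjointly supported distributions $p_+$ and $p_-$ on masks. States in the support of $p_+$ are *good*, and all others are *bad*. We require two properties.

1. A probe action stays in the room or leads to *dead*. It never takes a bad state to a good one.
2. For every strategy, the laws of the observations during a visit to a room, started from $p_+$ and from $p_-$, are within total variation $\theta$. The final reward is excluded from these observations.

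A model is indexed by a secret $\sigma\in\{0,1\}^H$. The first room starts from $p_+$. Pressing key $\sigma_h$ in a good state of room $h<H$ starts the next room from $p_+$. Any other key press in that room starts the next room from $p_-$. In room $H$, both keys lead to *exit*. The only reward is $1$, for pressing $\sigma_H$ in a good state of room $H$. The optimal value is $1$, and there are $H+2$ descriptions.

Append one evaluation episode of the output policy to the learner's run, for at most $N+H$ steps in total. Compare this with a run in a null environment, in which every room starts from $p_-$ and there is no reward. Given the entire past, each visit in the real environment starts from $p_+$ or from $p_-$. Its observations can therefore be coupled with those of the null run, except with probability $\theta$. At most $N+H$ visits contain an action.

A reward requires an episode whose key sequence is exactly $\sigma$. The null run does not depend on $\sigma$. For uniform $\sigma$, it contains such an episode with probability at most $(N+H)2^{-H}$. Hence the expected value of the output policy, averaged over $\sigma$, is at most $(N+H)(\theta+2^{-H})$. By assumption it is at least $1/4$, which proves the inequality.

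It remains to construct the gadgets. We list only the probe coordinates of each mask.

**(a) Noisy parser.** The masks are $\{01,10,11\}^m$. A valid probe action $a$ sets $y_a=1$ and changes nothing else. Encode a bit as $01$ or $10$. Let $p_+$ and $p_-$ be uniform on the encodings of even and of odd strings. A valid probe action creates a permanent block $11$, so property 1 holds.

The first use of an action $a$ gives a signal whose mean is determined by the initial value of $y_a$. Every later use gives an independent signal of mean $u$. A visit can therefore be simulated from the $2m$ first signals.

For one block, these have law $Q_0=\mathrm{Ber}(\ell)\otimes\mathrm{Ber}(u)$ or $Q_1=\mathrm{Ber}(u)\otimes\mathrm{Ber}(\ell)$, and $\|Q_0-Q_1\|_1=2\Delta$. The difference between the even and odd mixtures is $2^{1-m}(Q_0-Q_1)^{\otimes m}$. Their total variation distance is thus $\Delta^m$.

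**(b) Harmful mistakes.** The masks are $\{0,1\}^2$. Let $p_+$ be uniform on $\{00,11\}$ and $p_-$ be uniform on $\{01,10\}$. Every probe action, valid or not, leads to *dead*. The only informative signal is a uniform bit in both cases, so $\theta=0$.

**(c) Uneven parser.** The masks are $\{0,1\}^2$. Let $p_+$ be the point mass at $00$, and let $p_-$ be uniform on the other three masks. A valid probe action $a$ moves to a uniformly random mask with $y_a=1$, so property 1 holds. Its signal has mean $2/3$ in state $00$ and mean $0$ elsewhere. Invalid actions signal $1$, and all remaining valid actions signal $0$.

Consider the first probe action $a$, and either mask $y'$ with $y'_a=1$. Under both $p_+$ and $p_-$, the pair (signal, next mask) equals $(1,y')$ with probability $1/3$ and $(0,y')$ with probability $1/6$. The two processes have the same law from then on, so $\theta=0$.

**(d) Lattice.** Both the states and the probe actions are the elements of the lattice. Action $a$ is invalid in state $z$ exactly when $a\le z$, so the masks are distinct. Valid probe actions lead to *dead*.

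Let $\phi(z)$ be the Möbius function of the interval $[z,\hat1]$. By definition,
$$\sum_{z\ge v}\phi(z)=\mathbf 1\{v=\hat1\}.$$
Taking $v=\hat0$ shows that the positive and negative parts of $\phi$ have the same mass $W$, and $W\ge|\phi(\hat0)|=w$. Normalize these parts to obtain $p_+$ and $p_-$.

After fixing its random choices, a strategy tries a sequence $a_1,a_2,\dots$ until an action is accepted or it stops probing. The probabilities under $p_+$ and $p_-$ that the first $j$ actions are all rejected differ by $\mathbf 1\{a_1\vee\dots\vee a_j=\hat1\}/W$. As $j$ grows, this difference starts at zero and changes at most once. The total variation distance is therefore at most $1/W\le1/w$. ∎
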